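# ON APPROXIMATION IN MULTISTAGE STOCHASTIC PROGRAMS UNIFORMLY IN THE HORIZON: AUTOREGRESSIVE DEPENDENCE

Claude

*Autonomous unpublished manuscript*

A multistage stochastic program with data $\xi^k=A\xi^{k-1}+\eta^k$ in $R^s$ can be approximated by replacing the innovation distribution $F$, at every stage, with one finitely supported distribution $G$. We determine how the worst error in the optimal value depends on the horizon $M$. The programs considered have constraints independent of the data and an objective that is Lipschitz in the data, with stage constants of sum at most one.

If the powers of $A$ are bounded and $F$ has $s+4$ moments, the error is either bounded or of exact order $\ln M$, $\sqrt M$ or $M$. Three linear conditions on moments decide the case. For a random walk, the error is bounded if and only if $G$ preserves the moments up to order three. If the powers of $A$ are unbounded and $F$ has a density and finite variance, no such $G$ gives a bounded error. For bounded powers and regular densities with exponential tails, $N$ atoms give the error $O(N^{-1/s}\ln N)$ for all horizons at once. This rate is optimal up to the logarithm.

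*Keywords:* multistage stochastic programming problem, autoregressive sequence, deterministic approximation, moment matching, causal coupling

*AMS Subject Classification:* 90C15, 90C59, 60G50

## 1. INTRODUCTION

We consider the multistage stochastic programming problem:

Find

$$\varphi_F(M)=\inf \mathsf E_F\, g(\bar x^M,\bar\xi^M).\tag{1}$$

Here $\bar x^k=[x^0,\dots,x^k]$ and $\bar\xi^k=[\xi^0,\dots,\xi^k]$. The infimum is taken over policies, that is, over Borel functions $x^k=x^k(\bar\xi^{k-1})$ with $x^0\in\mathcal K^0$ and $x^{k+1}\in\mathcal K^{k+1}(\bar x^k)$. The constraint sets are nonempty subsets of a Euclidean space and do not depend on the data. We write $|\cdot|$ for the Euclidean norm and assume throughout:

D.1 $\xi^k=A\xi^{k-1}+\eta^k$, $k=0,\dots,M$, where $A$ is an $(s\times s)$ matrix, $\xi^{-1}$ is a known point, and the $\eta^k$ are independent with a distribution $F$ that has a finite mean.

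W.1 $g$ is a Borel function, $g(\cdot,0)$ is bounded, and

$$|g(\bar x^M,\bar z^M)-g(\bar x^M,\bar y^M)|\le\sum_{k=0}^M L_k|z^k-y^k|.$$

Neither convexity nor continuity in the decisions is required. The model includes controlled systems $y^k=Ay^{k-1}+\Gamma x^k+\eta^k$ with bounded controls and Lipschitz stage costs, such as inventory models with backlogging. Constraints that depend on the data are covered only when they can be eliminated or replaced by an exact penalty.

Replacing $F$ by a finitely supported $G$ gives a problem on a scenario tree. Its worst error is

$$\Delta_M(F,G)=\sup|\varphi_F(M)-\varphi_G(M)|,\tag{2}$$

where $A$ is fixed and the supremum runs over all problems (1) with $\sum_kL_k\le1$. For a sum of stage costs, each 1-Lipschitz in the current data, $\Delta_M$ bounds the error *per stage*. A shift of the data shows that $\Delta_M$ does not depend on $\xi^{-1}$, so we take $\xi^{-1}=0$.

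Kaňková and Šmíd [8] studied this scheme. For innovations with exponential tails and a quantile grid with $N=m^s$ atoms, they obtained an error $o(m^{-1+c})$ for every $c>0$ and fixed $M$. Their argument adds up one-stage errors, so for $A=I$ its constant can be of order $M$.

Later stability theory uses filtration distances [5] or the nested distance [12, 13]. For $A=I$, the nested distance cannot bound $\Delta_M$ by less than a multiple of $\sqrt M$ (Remark 1). Matching moments is a common alternative [7], but equal moments do not by themselves make optimal values close [6].

The strong approximation of Komlós, Major and Tusnády [10] uses future steps and does not transfer policies. Known diffusion approximations allow a wider class of path-dependent costs than W.1. In our scaling they give errors of order $M^{1/4}(\ln M)^{3/4}$ for stopping games [9] and $M^{3/8}$ for control problems [15]; see also [2].

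Our aim is to decide when one discretization serves for all horizons.

- For bounded powers of $A$ and $F$ with $s+4$ moments, Theorem 1 gives the order of $\Delta_M$ for every finitely supported $G$. For a scalar random walk, two atoms suffice to keep $\Delta_M$ bounded. A correct mean and variance with a wrong third moment give the exact order $\ln M$.
- For $F$ with a density and finite variance, Theorem 2 shows that bounded powers are necessary.
- For bounded powers and regular densities with exponential tails, Theorem 3 attains the rate of [8] with a constant independent of $M$.

The lower bounds concern the worst case (2). A particular program may behave better.

## 2. PROBLEM ANALYSIS

Let $\eta_1,\dots,\eta_n$ be independent with distributions $F_k$. Let $U$ be an independent uniform variable, which supplies all auxiliary randomization. A sequence $\zeta_k=\Psi_k(U,\eta_1,\dots,\eta_k)$ with Borel $\Psi_k$ is called *nonanticipative*. We call it a *simulation of $(G_k)$ from $(F_k)$* if the $\zeta_k$ are independent with distributions $G_k$.

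A simulation is a causal coupling in the sense of [1, 11]. The next lemma is a form of the known transfer and duality arguments for such couplings. In it, $\tilde\xi^k$ denotes the sequence D.1 driven by the simulated innovations $\zeta^k$.

**Lemma 1.** Let $F$ and $G$ have finite means.

a. Every simulation of $G$ from $F$ gives $\varphi_F(M)\le\varphi_G(M)+\sum_kL_k\mathsf E|\xi^k-\tilde\xi^k|$.

b. If $G$ has finite support and $M\ge1$, then, with the infimum over all such simulations,

$$\Delta_M(F,G)\ge\inf\frac1M\sum_{k=0}^{M-1}\mathsf E|\xi^k-\tilde\xi^k|.$$

P r o o f. a. Apply any policy of the $G$-problem to the simulated data. By W.1, its expected cost under the true data exceeds its cost in the $G$-problem by at most the stated sum. For every fixed value of $U$, it is a policy of the $F$-problem.

b. Let $q$ be a distribution on $(\operatorname{supp}G)^M$. Denote by $c(q)$ the infimum of the displayed average over nonanticipative sequences $\zeta^0,\dots,\zeta^{M-1}$ with joint distribution $q$. The function $c$ is finite, and it is convex because $U$ can select between two sequences. The point $q_0=G^{\otimes M}$ lies in the relative interior of the simplex. Hence there is $\psi$ with $c(q)\ge c(q_0)+\langle\psi,q-q_0\rangle$ for all $q$.

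Take decisions in $\operatorname{supp}G$ and the objective

$$g=\frac1M\sum_{k=0}^{M-1}\Big|z^k-\sum_{i=0}^kA^{k-i}x^{i+1}\Big|-\psi(x^1,\dots,x^M).$$

Then $\varphi_F(M)\ge c(q_0)-\langle\psi,q_0\rangle$. In the $G$-problem, choosing $x^{k+1}$ equal to the $k$-th innovation gives $\varphi_G(M)\le-\langle\psi,q_0\rangle$. □

**Remark 1.** The nested distance requires more than a simulation. Given the joint past, $(\eta^k,\zeta^k)$ must have the marginals $F$ and $G$. Let $A=I$, and let $F\ne G$ have equal means and finite fourth moments. Then $D_k=\xi^k-\tilde\xi^k$ is a martingale with $\mathsf E|D_k|^2\ge kW_2(F,G)^2$ and $\mathsf E|D_k|^4=O(k^2)$, where $W_2$ is the quadratic Wasserstein distance. Hölder's inequality gives $\mathsf E|D_k|\ge c\sqrt k$. We avoid this obstacle by using a separate simulation for each of the two inequalities between $\varphi_F$ and $\varphi_G$.

We construct simulations by prescribing the conditional distribution of the true sum. This device comes from the theory of Markov functions [14, 4]. Put $X_k=\eta_1+\dots+\eta_k$ and $Y_k=\zeta_1+\dots+\zeta_k$.

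**Lemma 2.** Let $\rho_k(x|z_1,\dots,z_k)$, $k=0,\dots,n$, be jointly Borel functions that are probability densities in $x$. If

$$\int\rho_k(\cdot|z_1,\dots,z_{k-1},z)\,G_k(\mathrm dz)=F_k*\rho_{k-1}(\cdot|z_1,\dots,z_{k-1}),\quad k=1,\dots,n,\tag{3}$$

then there exist a simulation and a vector $V=V(U)$ such that, for every $k$, $V+X_k$ has the conditional density $\rho_k$ given $\zeta_1,\dots,\zeta_k$.

P r o o f. Draw $V$ from $\rho_0$ and proceed by induction. Given $\zeta_1,\dots,\zeta_{k-1}$, the vector $V+X_k$ has the density $F_k*\rho_{k-1}$. Having observed its value $x$, draw $\zeta_k$ from

$$\frac{\rho_k(x|\zeta_1,\dots,\zeta_{k-1},z)}{(F_k*\rho_{k-1})(x)}\,G_k(\mathrm dz).$$

By (3), this is almost surely a probability measure. The conditional joint distribution of $(V+X_k,\zeta_k)$ is then $\rho_k(x|\zeta_1,\dots,\zeta_{k-1},z)\,\mathrm dx\,G_k(\mathrm dz)$, as required. □

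## 3. SUMS OF INDEPENDENT VECTORS

This section contains the two auxiliary assertions on which the multistage results rest. We denote the mean of $F$ by $\kappa_1(F)$, and its tensors of second and third central moments by $\kappa_2(F)$ and $\kappa_3(F)$. All three are additive under convolution.

### 3.1. Upper bounds

**Proposition 1.** Let $r\in\{2,3\}$, $B\ge1$, $n\ge2$, and let $F_k,G_k$, $k=1,\dots,n$, be centred distributions on $R^s$. If

1. their absolute moments of order $p=s+4$ are at most $B$,
2. $\sum_{i=l+1}^k\kappa_2(F_i)\succeq\big((k-l)/B-B\big)I$ for $0\le l\le k\le n$,
3. $\big|\sum_{i=1}^k(\kappa_j(F_i)-\kappa_j(G_i))\big|\le B$ for $2\le j\le r$ and $k\le n$,

then there exists a simulation of $(G_k)$ from $(F_k)$ with

$$\max_{k\le n}\mathsf E|X_k-Y_k|\le\begin{cases}C&\text{for }r=3,\\ C\ln n&\text{for }r=2,\end{cases}$$

where $C=C(s,B)$. The rule producing $\zeta_k$ does not use $F_i,G_i$ with $i>k$.

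P r o o f. The density $\rho_k$ will consist of a heavy-tailed density centred at $Y_k$ and of signed corrections that enforce (3). The tail is chosen heavy enough to dominate the corrections. All constants depend only on $s$ and $B$.

*Step 1. Balancing the moments.* The monomials of degree at most three are linearly independent on $[-1,1]^s$. Adding a small cubic polynomial to the uniform density therefore produces any sufficiently small change of its second and third moments, while keeping its mass and mean.

After a dilation, assumption 3 thus yields centred distributions $\nu_k$, supported in a fixed ball $\{|x|\le a\}$, with

$$\kappa_j(\nu_k)=\kappa_j(\nu_0)+\sum_{i=1}^k(\kappa_j(F_i)-\kappa_j(G_i)),\quad 2\le j\le r.$$

Consequently, the signed measure $\mu_k=F_k*\nu_{k-1}-G_k*\nu_k$ annihilates the polynomials of degree at most $r$.

*Step 2. The main density.* Fix a Schwartz probability density $\phi$ whose Fourier transform is supported in the unit ball, with $\phi\ge c_0>0$ on $\{|x|\le2\}$. For example, take the normalized square of the Fourier transform of a smooth, even, nonnegative function supported in $\{|\omega|\le1/2\}$. Put $\phi_R(x)=R^{-s}\phi(x/R)$.

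The scale $R$ runs through $R_0,2R_0,4R_0,\dots$. Define

$$\varepsilon_R=R^{-2}\quad(r=3),\qquad\varepsilon_R=R^{-3}\min(R^2,n)\quad(r=2),$$

$$b=\Big(1-\Lambda\sum_R\varepsilon_R\Big)\phi_{R_0}+\Lambda\sum_R\varepsilon_R\phi_R,\qquad b_k=b*\nu_k.$$

Here $R_0=\max(8B^2,a,2\Lambda)$, so $b$ is a probability density. We choose $\Lambda$ in Step 5; the constants before that choice do not depend on it. By the choice of $\phi$,

$$b_k(x)\ge c_0\Lambda\sum_{R\ge|x|}\varepsilon_RR^{-s}.\tag{4}$$

*Step 3. The corrections.* Take a smooth, even, real function $\chi$, supported in $\{1/2\le|\omega|\le2\}$, with $\sum_R\chi(R\omega)=1$ for $0<|\omega|\le1/R_0$. This is the usual dyadic partition of unity. For $1\le l\le k\le n$, define real functions $u_{l,k,R}$ by their Fourier transforms:

$$\hat u_{l,k,R}(\omega)=\chi(R\omega)\,\hat b(\omega)\,\hat\mu_l(\omega)\prod_{i=l+1}^k\hat F_i(\omega).$$

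We claim that, with $c=1/(64B)$,

$$|u_{l,k,R}(x)|\le CR^{-s-r-1}e^{-2c(k-l)/R^2}(1+|x|/R)^{-p}.\tag{5}$$

To see this, put $\omega=v/R$ and $t=k-l$. We estimate the derivatives in $v$ of orders $0,\dots,p$ on $\{1/2\le|v|\le2\}$.

- The derivatives of $\hat b(v/R)$ are bounded. Indeed, $b$ is a convex combination of densities $\phi_{R'}$, and only those with $R'\le2R$ contribute.
- The derivatives of $\hat\mu_l(v/R)$ are $O(R^{-r-1})$, by Step 1, assumption 1 and Taylor's formula.
- Every derivative of positive order of $\hat F_i(v/R)$ is $O(R^{-2})$, because $F_i$ is centred.

For $|\omega|\le1/(4B^2)$ we also have

$$|\hat F_i(\omega)|\le\exp\{-\tfrac12\omega^\top\kappa_2(F_i)\omega+B|\omega|^3\}.$$

By assumption 2, the product of the $t$ factors $|\hat F_i(v/R)|$, with at most $p$ of them omitted, is therefore at most $Ce^{-4ct/R^2}$. The Leibniz rule bounds the derivatives of the full product by

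$$C(1+t/R^2)^pe^{-4ct/R^2}\le C'e^{-2ct/R^2}.$$

Fourier inversion and $p$ integrations by parts give (5). Comparing Fourier transforms, we also obtain

$$\int u_{l,k,R}=0,\qquad u_{l,k,R}=F_k*u_{l,k-1,R}\quad(l<k),\qquad\sum_Ru_{k,k,R}=F_k*b_{k-1}-G_k*b_k.\tag{6}$$

*Step 4. The weights.* The correction created at time $l$ will stay centred at $Y_{l-1}$. We multiply it by a martingale that is small whenever $Y_k$ has moved far from that point. Put $h_R(y)=\exp\{-c|y|^2/(BR^2)\}$, $W_{l,l-1,R}=1$ and

$$W_{l,k,R}=W_{l,k-1,R}\,\frac{h_R(Y_k-Y_{l-1})}{\int h_R(Y_{k-1}-Y_{l-1}+z)\,G_k(\mathrm dz)}.$$

By Jensen's inequality, the denominator is at least $e^{-c/R^2}h_R(Y_{k-1}-Y_{l-1})$. Hence, for all values of $\zeta_1,\dots,\zeta_k$,

$$0\le W_{l,k,R}\le e^{c(k-l+1)/R^2}h_R(Y_k-Y_{l-1}).\tag{7}$$

Now define

$$\rho_k(x)=b_k(x-Y_k)+\sum_{l=1}^k\sum_RW_{l,k,R}\,u_{l,k,R}(x-Y_{l-1}).\tag{8}$$

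By (5) and (7), the series converges uniformly and in $L^1$. Integration in $\zeta_k$ with respect to $G_k$ turns $W_{l,k,R}$ into $W_{l,k-1,R}$, and the first term into $(G_k*b_k)(x-Y_{k-1})$. Thus (6) gives both (3) and $\int\rho_k=1$.

*Step 5. Positivity.* Put $x'=x-Y_k$. For every $y$,

$$h_R(y)(1+|x'+y|/R)^{-p}\le h_R(y)(1+|y|/R)^p(1+|x'|/R)^{-p}\le C(1+|x'|/R)^{-p}.$$

Moreover, $\sum_{t=0}^{n-1}e^{-ct/R^2}\le C\min(R^2,n)$. Consequently,

$$|\rho_k(x)-b_k(x')|\le C\sum_R\varepsilon_RR^{-s}(1+|x'|/R)^{-p}\le C_0\sum_{R\ge|x'|}\varepsilon_RR^{-s}.$$

For the last inequality, observe that $\varepsilon_RR^{p-s}=\varepsilon_RR^4$ at least doubles when $R$ doubles. The terms with $R<|x'|$ are therefore bounded, in total, by a constant times the first term with $R\ge|x'|$.

Choose $\Lambda=C_0/c_0$. Then (4) yields

$$0\le\rho_k(x)\le2b_k(x-Y_k).\tag{9}$$

Lemma 2 now applies, and

$$\mathsf E|X_k-Y_k|\le\int|x|\,b_0(x)\,\mathrm dx+2\int|x|\,b_k(x)\,\mathrm dx\le C\Big(1+\sum_RR\,\varepsilon_R\Big).$$

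The last sum is $O(1)$ for $r=3$ and $O(\ln n)$ for $r=2$. □

### 3.2. A lower bound

The logarithm in Proposition 1 cannot be improved.

**Proposition 2.** Let $B\ge1$ and $\kappa\ne0$. Let $X_k,Y_k$, $k=0,\dots,n$, be real sequences that start at zero and are adapted to a filtration $(\mathcal S_k)$. If

1. each sequence has independent centred steps with fourth moments at most $B$,
2. $X_k-X_{k-1}$ is independent of $\mathcal S_{k-1}$ for every $k$,
3. $|\mathsf EX_k^2-\mathsf EY_k^2|\le B$ and $|\mathsf EX_k^3-\mathsf EY_k^3-\kappa k|\le B$ for every $k$,

then there exist $c,C>0$, depending only on $B$ and $\kappa$, such that

$$\sigma:=\frac1n\sum_{k=1}^n\mathsf E|X_k-Y_k|\ge c\ln n-C.$$

P r o o f. We may suppose that $n$ is large. Put $D_k=X_k-Y_k$, let $\mathcal Y_k$ be generated by $Y_1,\dots,Y_k$, and set

$$Z_R(d)=R(e^{\mathrm id/R}-1),\qquad w_R(d)=\min(d^2/R,R).$$

For every integer $K\ge2$,

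$$|Z_R(d)|\le|d|,\qquad|Z_R-Z_{KR}|\le4Kw_R,\qquad\sum_{j\ge0}w_{K^j}(d)\le4|d|.\tag{10}$$

We fix $K=K(B)$ in Step 3. The plan is to derive one inequality for each scale $K^j$ and then add these inequalities.

*Step 1. An identity.* Let $J=(k,k']$ be an integer interval with $|J|\le R^2$, and let $x_J,y_J$ be the increments of $X,Y$ over it. Put $\alpha_J(R)=\mathsf Ee^{\mathrm ix_J/R}$ and $\beta_J(R)=\mathsf Ee^{\mathrm iy_J/R}$. For $R\ge R_*(B)$, expansion of the characteristic functions of the steps gives

$$\ln\alpha_J(R)=-\frac{\mathsf Ex_J^2}{2R^2}-\frac{\mathrm i\,\mathsf Ex_J^3}{6R^3}+O(R^{-2}),$$

and similarly for $\beta_J$. Thus, with $C_1=C_1(B)$,

$$|\alpha_J(R)|,\ |\beta_J(R)|\ge\frac1{C_1},\qquad R\Big(1-\frac{\beta_J(R)}{\alpha_J(R)}\Big)=-\frac{\mathrm i\kappa|J|}{6R^2}+O(R^{-1}).\tag{11}$$

Let $T$ be a bounded, complex, $\mathcal Y_k$-measurable variable. Then $x_J$ is independent of $(T,D_k)$, and $y_J$ is independent of $T$. Since $D_k+x_J=D_{k'}+y_J$, we obtain

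$$\mathsf E\Big[T\,\frac{e^{\mathrm iy_J/R}}{\alpha_J(R)}Z_R(D_{k'})\Big]=\mathsf E[TZ_R(D_k)]+R\Big(1-\frac{\beta_J(R)}{\alpha_J(R)}\Big)\mathsf ET.\tag{12}$$

*Step 2. Test variables.* Fix $j$ with $K^j\ge R_*$. For $m\ge0$, $R=K^{j+m}$ and every interval $J=(k,k']$ of length $R^2$, we construct a function $\Theta_J$ of the steps of $Y$ in $J$ such that

$$\mathsf E\Theta_J=0,\qquad|\Theta_J|\le2^{-m},\qquad\mathsf E|\Theta_J|^2\le64^{-m},\tag{13}$$

$$\operatorname{Re}\mathsf E[1_H\Theta_JZ_R(D_{k'})]\ge\gamma_mP(H)-\mathcal E_J\quad\text{for all }H\in\mathcal Y_k.\tag{14}$$

The numbers $\gamma_m$ and $\mathcal E_J$ are specified along the way. For $m=0$, take

$$\Theta_J=\frac{\mathrm i\operatorname{sgn}\kappa}{2C_1}\Big(\frac{e^{\mathrm iy_J/R}}{\beta_J(R)}-\frac{e^{\mathrm iy_J/(KR)}}{\beta_J(KR)}\Big).$$

Then (13) holds. Write (12) with $T=1_H$ at the scales $R$ and $KR$, and subtract. In the result, replace $1/\alpha_J$ by $1/\beta_J$ on the left; they differ by $O(1/R)$. Then replace $Z_{KR}$ by $Z_R$. By (10) and (11), this proves (14) with

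$$\gamma_0=\frac{|\kappa|(1-K^{-2})}{12C_1},\qquad\mathcal E_J=C\,\mathsf E\Big[w_R(D_k)+w_R(D_{k'})+\frac{1+|D_{k'}|}{R}\Big].\tag{15}$$

*Step 3. Passing from $m$ to $m+1$.* Split an interval $J=(k,k']$ of length $(KR)^2$ into consecutive intervals $J_v$ of length $R^2$, with right endpoints $k_v$, $v=1,\dots,K^2$. Put

$$S_t=K^{-2}\sum_{v=1}^t\frac{\Theta_{J_v}\,e^{-\mathrm i(Y_{k_v}-Y_k)/(KR)}}{\alpha_{(k_v,k']}(KR)}.$$

Given the steps of $Y$ before $J_v$, the $v$-th increment of $S$ has a mean of modulus at most

$$C_1K^{-2}\big|\mathsf E\,\Theta_{J_v}(e^{-\mathrm iy_{J_v}/(KR)}-1)\big|\le C_1B^{1/4}K^{-3}8^{-m}.$$

Its second moment is at most $C_1^2K^{-4}64^{-m}$. Doob's inequality, applied to the martingale part of $S$, gives $\mathsf E\max_t|S_t|^2\le C_2K^{-2}64^{-m}$ with $C_2=C_2(B)$. We fix $K$ so that $K^2\ge\max(64C_2,4C_1)$.

Let $\tau$ be the first $t$ with $|S_t|>2^{-m-2}$, and $\tau=K^2$ if there is none. By Markov's inequality, $P(\tau<K^2)\le16^{-m}/4$. Define

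$$\Theta_J=e^{\mathrm iy_J/(KR)}S_\tau=K^{-2}\sum_v1_{\{\tau\ge v\}}\Theta_{J_v}\frac{e^{\mathrm i(Y_{k'}-Y_{k_v})/(KR)}}{\alpha_{(k_v,k']}(KR)}.$$

The three random factors in each summand are independent, so $\mathsf E\Theta_J=0$. Further,

$$|\Theta_J|\le2^{-m-2}+C_1K^{-2}2^{-m}\le2^{-m-1},\qquad\mathsf E|\Theta_J|^2\le64^{-m-1}.$$

This is (13) for $m+1$.

Now apply (12) on $(k_v,k']$ at the scale $KR$, with $T=1_H1_{\{\tau\ge v\}}\Theta_{J_v}$. Since $\mathsf ET=0$,

$$\mathsf E[1_H\Theta_JZ_{KR}(D_{k'})]=K^{-2}\sum_v\mathsf E[1_{H\cap\{\tau\ge v\}}\Theta_{J_v}Z_{KR}(D_{k_v})].$$

Replace $Z_{KR}$ by $Z_R$ on the right and use (14) for each $J_v$. The events $H$ and $\{\tau\ge v\}$ are independent. We obtain (14) for $J$ with

$$\gamma_{m+1}=\gamma_m\Big(1-\frac{16^{-m}}4\Big),\qquad\mathcal E_J=K^{-2}\sum_v\big(\mathcal E_{J_v}+4K2^{-m}\mathsf Ew_R(D_{k_v})\big).\tag{16}$$

In particular, $\gamma_m\ge\gamma_0/2$ for every $m$.

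*Step 4. Summation over the scales.* Let $j^*$ be the largest integer with $K^{2j^*}\le n/2$, and let $j\le j^*$. Apply (14) with $m=j^*-j$, with $H$ the sure event and with $J=(k,k+K^{2j^*}]$. Average over the integers $0\le k\le n/2$. Writing $\bar w_l=n^{-1}\sum_{k=1}^n\mathsf Ew_{K^l}(D_k)$, we get from (13), (15) and (16)

$$\frac{\gamma_0}2\le C\sum_{l=j}^{j^*}2^{j-l}\bar w_l+C(2^{j-j^*}+K^{-j})(1+\sigma).$$

Sum over all $j\le j^*$ with $K^j\ge R_*$. By (10), $\sum_l\bar w_l\le4\sigma$, so the right-hand sides add up to at most $C(1+\sigma)$. The number of summands is of order $\ln n$. □

## 4. MULTISTAGE PROBLEMS

To apply the assertions of Section 3, we introduce three linear conditions on $G$:

M.$j$ $\quad\kappa_j(F)-\kappa_j(G)$ belongs to the range of $I-A^{\otimes j}$, $\qquad j=1,2,3$.

For $A=I$, the condition M.$j$ says that $\kappa_j(F)=\kappa_j(G)$. For $s=1$ and $A=-1$, only the variance is restricted. If the spectral radius of $A$ is less than one, all three conditions hold automatically.

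### 4.1. Growth of the error

**Theorem 1.** Let $G$ have finite support. If

1. $\sup_{k\ge0}\|A^k\|<\infty$,
2. $F$ has a finite absolute moment of order $s+4$,

then, as $M\to\infty$, with constants depending on $A$, $F$ and $G$,

a. $\Delta_M(F,G)\asymp M$ if M.1 fails,

b. $\Delta_M(F,G)\asymp\sqrt M$ if M.1 holds and M.2 fails,

c. $\Delta_M(F,G)\asymp\ln M$ if M.1 and M.2 hold and M.3 fails,

d. $\sup_M\Delta_M(F,G)<\infty$ if M.1, M.2 and M.3 hold.

P r o o f. *Reduction to sums.* A linear change of coordinates preserves the conditions M.$j$ and changes $\Delta_M$ by bounded factors. By the real Jordan form, we may therefore suppose that $A=A_0\oplus Q$, where $A_0$ has spectral radius less than one and $Q$ is orthogonal. Let $\Pi$ be the projection onto the second component.

Denote by $\bar\kappa_j(F)$ the orthogonal projection of $\Pi^{\otimes j}\kappa_j(F)$ onto the fixed space of $Q^{\otimes j}$. All other blocks of $A^{\otimes j}$ have spectral radius less than one. Hence M.$j$ is equivalent to $\bar\kappa_j(F)=\bar\kappa_j(G)$. Summing geometric series, we have, uniformly in $l\le k$,

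$$\sum_{i=l}^{k-1}(Q^{-i}\Pi)^{\otimes j}\kappa_j(F)=(k-l)\,\bar\kappa_j(F)+O(1),\tag{17}$$

and the same holds for $G$. Put

$$X_k=\sum_{i=0}^{k-1}Q^{-i}\Pi(\eta^i-\kappa_1(F)),\qquad Y_k=\sum_{i=0}^{k-1}Q^{-i}\Pi(\zeta^i-\kappa_1(G)).$$

The $A_0$-components of $\xi^k$ and $\tilde\xi^k$ have bounded first absolute moments. Thus, uniformly in $k$ and in the coupling,

$$\mathsf E|\xi^k-\tilde\xi^k|=\mathsf E\big|X_{k+1}-Y_{k+1}+(k+1)(\bar\kappa_1(F)-\bar\kappa_1(G))\big|+O(1).\tag{18}$$

*Upper bounds.* We use Lemma 1a in both directions. For any simulation, (18) is $O(M)$, and under M.1 it is $O(\sqrt M)$.

Suppose now that M.1 and M.2 hold. The matrix $\Sigma=\bar\kappa_2(F)=\bar\kappa_2(G)$ commutes with $Q$, and so does the orthogonal projection onto its kernel. The projected steps of $X$ therefore all have the same mean square, which is zero by (17). The same holds for $Y$. Both sums thus lie in the range of $\Sigma$.

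If this range is trivial, then $X=Y=0$. Otherwise (17) verifies the assumptions of Proposition 1 on this range, in both directions, with $r=2$. Under M.3 it verifies them with $r=3$. Proposition 1 simulates $\Pi\zeta^i$, and we draw $\zeta^i$ from its conditional distribution given $\Pi\zeta^i$. Together with (18), this proves the upper bounds in c and d.

*Lower bounds.* In case a, $|\mathsf E\xi^M-\mathsf E\tilde\xi^M|\asymp M$, and a linear objective suffices.

In case b, take a unit vector $e$ for which $\sigma_F^2=e^\top\bar\kappa_2(F)e$ differs from $\sigma_G^2=e^\top\bar\kappa_2(G)e$. Let $g=|e^\top Q^{-M}\Pi(z^M-\mathsf E_F\xi^M)|$. By (17), the central limit theorem and uniform integrability, the two values differ by $\sqrt{2M/\pi}\,|\sigma_F-\sigma_G|+o(\sqrt M)$.

In case c, the symmetric tensor $\bar\kappa_3(F)-\bar\kappa_3(G)$ is nonzero. Hence its scalar product $\kappa$ with $e^{\otimes3}$ is nonzero for some unit vector $e$. By (17), Proposition 2 applies to $e^\top X_k$ and $e^\top Y_k$ under every simulation of $G$ from $F$, with $\mathcal S_k$ generated by $U,\eta^0,\dots,\eta^{k-1}$. Lemma 1b and (18) give $\Delta_M\ge c\ln M-C$. □

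**Remark 2.** Let $A=I$, and let $F$ have a density and $s+4$ moments. A grid that changes the mean falls under case a, and so does an empirical distribution, almost surely. Replacing each cell of a finite partition by its conditional mean lowers the variance. Such schemes, including optimal quadratic quantization, fall under case b. For $s=1$, the two-point Gauss rule of $F$ already falls under case d.

### 4.2. Unbounded powers

**Theorem 2.** Let $A$ be arbitrary and let $G$ have finite support. If $F$ has a density and a finite second moment, then there exists $c=c(F,G)>0$ such that

$$\Delta_M(F,G)\ge c\,\frac{\|A^M\|}{\sqrt{M+1}},\qquad M=0,1,\dots$$

P r o o f. Fix a unit vector $e$, and put $a_k=(A^\top)^ke$ and $S_k=\sum_{i=0}^k|a_i|^2$. We first show that

$$|a_k|^2\le C\Delta_M\sqrt{S_k},\qquad k=0,\dots,M.\tag{19}$$

For $k=0$, this follows by taking $g=\operatorname{dist}(z^0,\operatorname{supp}G)$.

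For $k\ge1$, write $e^\top\xi^k=a_k^\top\eta^0+T$, where $T$ is independent of $\eta^0$ and distributed as $e^\top\xi^{k-1}$. Put $\omega=c_1/\sqrt{S_k}$, $\alpha=\mathsf E_Fe^{\mathrm i\omega T}$ and $\beta=\mathsf E_Ge^{\mathrm i\omega T}$. For small $c_1=c_1(F,G)$ we have $|\alpha|\ge1/2$. The objectives $\omega^{-1}\cos(\omega e^\top z^{k-1}-\theta)$, $\theta\in R^1$, show that $|\alpha-\beta|\le\omega\Delta_M$.

Consider the problem whose only effective decision is $x=x^1\in R^1$, with

$$g=\frac1{2\omega}\Big(1-\operatorname{Re}\frac{\exp\{\mathrm i\omega(e^\top z^k-x)\}}{\alpha}\Big)-\psi(x),\qquad\psi(x)=\min_{z\in\operatorname{supp}G}\frac{1-\cos\omega(a_k^\top z-x)}{2\omega}.$$

It satisfies W.1 with $L_k=1$ and the other constants zero. The decision $x=a_k^\top\eta^0$ gives $\varphi_F\le-\mathsf E_F\psi(a_k^\top\eta^0)$. Conditioning on the first innovation gives $\varphi_G\ge-|\beta/\alpha-1|/(2\omega)\ge-\Delta_M$. Hence

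$$\mathsf E_F\psi(a_k^\top\eta^0)\le2\Delta_M.$$

Since $F$ has a density, there exist $\delta,R>0$ with the following property. For every unit vector $v$, with probability at least $1/2$,

$$\delta\le|v^\top(\eta^0-z)|\le R\quad\text{for all }z\in\operatorname{supp}G.$$

Take $c_1\le1/R$. Since $\omega|a_k|\le c_1$ and $1-\cos t\ge t^2/3$ for $|t|\le1$, we get $\mathsf E_F\psi(a_k^\top\eta^0)\ge\omega|a_k|^2\delta^2/12$. This proves (19).

Summing (19) over $k$ gives $\sqrt{S_M}\le C(M+1)\Delta_M$. Substituting this into (19) with $k=M$ gives $|a_M|^2\le C^2(M+1)\Delta_M^2$. It remains to maximize over $e$. □

We shall use Tchakaloff's theorem in the following form [3]. Let a probability measure be concentrated on a Borel set, and let $m$ integrable functions be given, one of which is the constant 1. Then some probability measure with at most $m$ atoms in that set gives these functions the same integrals.

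**Corollary 1.** Let $F$ have a density and a finite absolute moment of order $s+4$. Then a finitely supported $G$ with $\sup_M\Delta_M(F,G)<\infty$ exists if and only if the powers of $A$ are bounded. In that case $\binom{s+3}{3}$ atoms suffice.

P r o o f. If the powers are unbounded, the Jordan form gives $\|A^M\|\ge cM$, and Theorem 2 applies. Otherwise, match all moments up to order three and use Theorem 1d. □

### 4.3. Deterministic approximation

Theorem 1 keeps the error bounded. To make it small, we match moments within small cells. We assume:

B.1 $F$ has a density $f$ that is positive on a product $\mathcal B$ of intervals, bounded or not, and zero elsewhere. On $\mathcal B\cap[-R,R]^s$, the function $\ln f$ is Lipschitz, with a constant that grows at most polynomially in $R$.

B.2 $\mathsf E_F\exp\{\theta|\eta^0|\}<\infty$ for some $\theta>0$.

Nondegenerate normal distributions satisfy both assumptions. So do products of Laplace, exponential and uniform distributions.

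**Theorem 3.** Let B.1 and B.2 be fulfilled. Then for every sufficiently large $N$ there exists a distribution $G^N$ with at most $N$ atoms, depending only on $F$ and $N$, with the following property. If the powers of $A$ are bounded, then

$$\sup_M\Delta_M(F,G^N)\le C(F,A)\,N^{-1/s}\ln N.$$

Moreover,

a. the factor $\ln N$ can be omitted if $\mathcal B$ is bounded,

b. one constant serves for all normal matrices with $\|A\|\le1$,

c. every $G$ with at most $N$ atoms has $\Delta_M(F,G)\ge c(F)N^{-1/s}$ for all $A$ and $M$.

P r o o f. *Construction.* Let $h>0$ be small, $p=s+4$ and $R=C\ln(1/h)$. By B.2, we can choose $C$ so that the integral of $|z|^p+R^p$ with respect to $F$ outside $[-R,R]^s$ is at most $h^p$. If $\mathcal B$ is bounded, take instead a fixed $R$ with $\mathcal B\subset[-R,R]^s$.

Divide $\mathcal B\cap[-R,R]^s$ into boxes $J$ with sides between $h$ and $2h$. Let $F^J$ be the conditional distribution on $J$. Let $F^\infty$ be the conditional distribution on the rest of the space, and let $\varepsilon$ be the mass of that part. Terms with $\varepsilon=0$ are omitted.

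Tchakaloff's theorem gives distributions $G^J$ and $G^\infty$ on the same sets, each with at most $\binom{s+3}3+1$ atoms, that preserve the moments up to order three and the integral of $|z|^p$. Define

$$F_J=(1-\varepsilon)F^J+\varepsilon F^\infty,\qquad G_J=(1-\varepsilon)G^J+\varepsilon G^\infty,\qquad\pi_J=\frac{F(J)}{1-\varepsilon}.$$

Then $F=\sum_J\pi_JF_J$, and we put $G=\sum_J\pi_JG_J$. This distribution has $O((R/h)^s)$ atoms.

The distributions $F_J$ and $G_J$ have the same moments up to order three. By the choice of $R$, their central absolute moments of order $p$ are at most $Ch^p$. By B.1, for small $h$ the oscillation of $\ln f$ on each box is at most one. Hence their common covariance matrix is at least $ch^2I$.

*Simulation.* If the powers of $A$ are bounded, there exist a nonsingular matrix $Q$ and $a\ge1$ with

$$\sup_{i\in\mathbb Z}\|Q^i\|\le a,\qquad\sum_{i\ge0}\|A^i(A-Q)\|\le a.$$

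To obtain $Q$, replace the block $A_0$ in the proof of Theorem 1 by the identity. For a normal contraction, replace instead each block of its real normal form by its orthogonal factor (a zero block by the identity). Then $a=s$ suffices.

Having observed $\eta^i$, draw a label $J_i$ from its conditional distribution in the mixture $\sum_J\pi_JF_J$. The labels are independent with distribution $\pi$. Given all the labels, the $\eta^i$ are independent with distributions $F_{J_i}$.

Conditionally on the labels, apply Proposition 1 with $r=3$ to the images of $F_{J_i}$ and $G_{J_i}$ under the maps

$$z\mapsto h^{-1}Q^{-i}(z-\kappa_1(F_{J_i})).$$

Its assumptions hold with $B=B(F,a)$ for every sequence of labels, and its rule at time $k$ uses no later labels. Inverting the maps, we obtain a simulation of $G$ from $F$ with

$$\mathsf E|D_k|\le Ch,\qquad D_k=\sum_{i=0}^kQ^{-i}(\eta^i-\zeta^i).$$

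Summation by parts gives

$$\xi^k-\tilde\xi^k=Q^kD_k+\sum_{i=0}^{k-1}A^{k-i-1}(A-Q)Q^iD_i,$$

so that $\mathsf E|\xi^k-\tilde\xi^k|\le C(a+a^2)h$. The same argument works with $F$ and $G$ interchanged. By Lemma 1a, $\Delta_M\le C(F,a)h$ for every $M$.

Take $h=C'N^{-1/s}\ln N$, or $h=C'N^{-1/s}$ if $\mathcal B$ is bounded, with a large $C'=C'(F)$. Then $G$ has at most $N$ atoms. This proves the upper bound together with a and b.

*Optimality.* For small $c=c(F)$, any $N$ balls of radius $cN^{-1/s}$ have total $F$-mass at most $1/2$, because $F$ is absolutely continuous. The objective $g=\operatorname{dist}(z^0,\operatorname{supp}G)$ then proves c. □

**Remark 3.** The upper bounds in Theorems 1 and 3 also apply to decisions. Suppose that a $\delta$-optimal policy of the tree problem is run on the simulated data, as in Lemma 1a. The result is a feasible randomized policy for the original problem. For $\sum_kL_k\le1$, its expected cost exceeds $\varphi_F(M)$ by at most $\delta$ plus twice the upper bound obtained in the corresponding proof. These results bound the branching of the tree; they do not bound the work needed to solve the tree problem.

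## REFERENCES

[1] J. Backhoff, M. Beiglböck, Y. Lin, and A. Zalashko: Causal transport in discrete time and applications. SIAM J. Optim. *27* (2017), 2528–2562.

[2] D. Bartl, M. Beiglböck, G. Pammer, S. Schrott, and X. Zhang: The Wasserstein space of stochastic processes in continuous time. arXiv:2501.14135.

[3] C. Bayer and J. Teichmann: The proof of Tchakaloff's theorem. Proc. Amer. Math. Soc. *134* (2006), 3035–3040.

[4] P. Diaconis and J. A. Fill: Strong stationary times via a new form of duality. Ann. Probab. *18* (1990), 1483–1522.

[5] H. Heitsch, W. Römisch, and C. Strugarek: Stability of multistage stochastic programs. SIAM J. Optim. *17* (2006), 511–525.

[6] R. Hochreiter and G. Ch. Pflug: Financial scenario generation for stochastic multi-stage decision processes as facility location problems. Ann. Oper. Res. *152* (2007), 257–272.

[7] K. Høyland and S. W. Wallace: Generating scenario trees for multistage decision problems. Management Sci. *47* (2001), 295–307.

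[8] V. Kaňková and M. Šmíd: On approximation in multistage stochastic programs: Markov dependence. Kybernetika *40* (2004), 625–638.

[9] Y. Kifer: Error estimates for binomial approximations of game options. Ann. Appl. Probab. *16* (2006), 984–1033.

[10] J. Komlós, P. Major, and G. Tusnády: An approximation of partial sums of independent RV's, and the sample DF. I. Z. Wahrsch. Verw. Gebiete *32* (1975), 111–131.

[11] R. Lassalle: Causal transport plans and their Monge–Kantorovich problems. Stoch. Anal. Appl. *36* (2018), 452–484.

[12] G. Ch. Pflug and A. Pichler: A distance for multistage stochastic optimization models. SIAM J. Optim. *22* (2012), 1–23.

[13] G. Ch. Pflug and A. Pichler: Approximation of multistage stochastic processes. arXiv:2611.35763.

[14] L. C. G. Rogers and J. W. Pitman: Markov functions. Ann. Probab. *9* (1981), 573–582.

[15] X. Tan: Discrete-time probabilistic approximation of path-dependent stochastic control problems. Ann. Appl. Probab. *24* (2014), 1803–1834.
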